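# Online ListNet with Feedback at the Top

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning to rank when only the top $k$ of $m$ documents are judged in each of $T$ rounds. The ListNet loss was set aside in this model because its gradient has no unbiased estimator. We ask how well the unmodified loss can be learned anyway. For lists with $m\ge10k^2$, we determine its minimax regret up to logarithmic factors, jointly in $T$, $k$, $m$ and the feature dimension. Let the grades be $0,\dots,n$ and put $\rho=\tanh(n/4)$. With two or three grades, an efficient algorithm has regret $O(\sqrt T+(T^2/m)^{1/3}+\rho^{2k}T)$. In high dimension all three terms are necessary, the last up to a factor $k^2$. Thus regret is linear at every fixed depth, yet on long lists $\Theta(\log T)$ judgments per query give the full-feedback rate. With four or more grades a second obstruction, variance, appears. For every number of grades we find the exact leading constant of the required depth.

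## 1 Introduction

A ranking function is usually trained by minimizing a surrogate loss over queries whose documents have been graded for relevance. Listwise surrogates compare the whole score vector with the whole relevance vector. A standard example is ListNet (Cao et al., 2007), which applies a softmax to each vector and takes the cross entropy. Since the softmax of the grades is normalized over the list, the target for one document depends on the grades of all the others.

This dependence is a problem when judgments are scarce. Chaudhuri and Tewari (2015, 2016, 2017) introduced a game in which the learner is charged for its entire list but sees only the grades of the first $k$ documents. They showed that an unbiased gradient estimator requires the gradient to be a sum of terms with at most $k$ grades each. They obtained $O(T^{2/3})$ regret for three convex surrogates of this kind, and proved linear regret at $k=1$ for surrogates calibrated for NDCG. ListNet fails their criterion, so they replaced it by an unnormalized KL loss. Zhang and Tewari (2023) later found the rates in $T$, at every depth, for pairwise loss, DCG and precision on a fixed set of items. To our knowledge, no regret bound, upper or lower, has been given for ListNet itself under top-$k$ feedback.

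We ask whether the replacement was needed: *how deep must the feedback be to learn ListNet as it stands?* The failure of unbiased estimation does not answer this. Neither would a proof of linear regret, since the slope could be negligible.

Our first contribution is an algorithm. It estimates a truncated Chebyshev series of the normalizer, and it explores by raising the scores of a few documents. With at most three grades its regret is
$$O\big(\sqrt T+(T^2/m)^{1/3}+\tanh(n/4)^{2k}\,T\big).$$
For binary relevance, each further judgment divides the linear term by more than 16. The bound also improves as the list grows, although the judged fraction shrinks.

Our second contribution is a lower bound for all learners, which the algorithm matches up to logarithmic factors for any number of grades. It shows that the base $\tanh(n/4)$ is exact, and it reveals a transition at $e^n=9$. Below the transition, $k$ judgments can be spent on $k$ terms of the series at no cost in variance. Above it, the last terms are exponentially noisy, and no learner can avoid this. On long lists in high dimension, regret $T^{1/2+o(1)}$ needs depth $(\nu_n+o(1))\log T$, where $\nu_n\approx0.18,\ 0.32,\ 0.70,\ 1.77$ for two, three, four and five grades.

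Several tools are borrowed. Pairing polynomial estimators with moment-matching priors is classical (Lepski et al., 1999; Cai and Low, 2011). Tian et al. (2017) and Vinayak et al. (2019) use polynomial approximation for mixtures of binomials, and the latter bound Bernstein coefficients of Chebyshev polynomials, as our Lemma 1 does. Han et al. (2018) use randomly truncated Chebyshev series for stochastic gradients. Our update and its potential argument follow Hazan et al. (2007). In general partial monitoring, Lattimore and Szepesvári (2019) ask about the coefficient of linear regret, and Lattimore (2022) constructs games with every regret exponent in $[1/2,1]$. Neither gives bounds for the game studied here.

## 2 Preliminaries

A query is a matrix $X\in\mathbb R^{m\times d}$ whose rows $x_1,\dots,x_m$ have Euclidean norm at most 1. Its relevance vector is $R\in\{0,\dots,n\}^m$, with $n\ge1$. A parameter $w$ with $\|w\|_2\le U$ gives the scores $Xw$. With $P_i(v)=e^{v_i}/\sum_l e^{v_l}$, the ListNet loss is
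$$\phi(s,R)=-\sum_iP_i(R)\log P_i(s)=\log\sum_ie^{s_i}-\sum_iP_i(R)s_i .$$
Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $U$, and may change from line to line. We put
$$\kappa=e^n,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tanh\frac n4,\qquad \lambda=\log\frac1\rho .$$

Let $\bar x_i=x_i-\frac1m\sum_lx_l$, $\Sigma=\frac1m\sum_i\bar x_i\bar x_i^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Then $\operatorname{tr}\Sigma\le1$, and
$$\nabla_w\phi(Xw,R)=\sum_i\big(P_i(Xw)-P_i(R)\big)\bar x_i .$$

Write $y_i=e^{R_i}\in[1,\kappa]$ and $u_i=(\kappa+1-2y_i)/(\kappa-1)\in[-1,1]$. Their list averages satisfy $\bar y=\sqrt\kappa\,(1-2\rho\bar u+\rho^2)/(1-\rho^2)$. Let $\mathsf T_j(\cos\omega)=\cos j\omega$ be the Chebyshev polynomials. The Fourier series of the Poisson kernel gives
$$\frac1{\bar y}=\frac1{\sqrt\kappa}\sum_{j\ge0}a_j\mathsf T_j(\bar u),\qquad a_0=1,\quad a_j=2\rho^j\ \ (j\ge1).\tag{1}$$

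The difficulty of estimating $\mathsf T_j$ from $r\ge j$ grades will be measured by
$$\Lambda_{j,r}=\frac{(r+j)!\,(r-j)!}{(r!)^2}=\prod_{i=1}^j\frac{r+i}{r-j+i}.$$
For feedback depth $k$, define
$$v_j=\rho^{2j}\Lambda_{j,k}\quad(0\le j\le k),\qquad V_J=\max_{0\le j\le J}v_j,\qquad v_{k+1}=\Lambda_{k+1,k}=\infty .$$
The ratio $v_{j+1}/v_j=\rho^2(k+j+1)/(k-j)$ increases with $j$, so $V_J=\max\{1,v_J\}$.

Finally, the regret due to an estimator of variance $V$ will be
$$G_d(V)=\min\Big\{\max\big\{\sqrt{VT},\,(VT^2/m)^{1/3}\big\},\ \max\big\{Vd,\,\sqrt{VdT/m}\big\}\Big\}.$$
This is nondecreasing in $V$ and $d$, and
$$G_{\beta d}(\beta'V)\le\beta\beta'\,G_d(V)\qquad\text{for }\beta,\beta'\ge1.\tag{2}$$

## 3 Problem Setting and Learning to Rank Algorithm

**Formal problem setting:** We use the game of Chaudhuri and Tewari (2016). An adversary fixes $(X_t,R_t)_{t\le T}$ in advance. In round $t$ the learner sees $X_t$ and chooses any $\tilde s_t\in\mathbb R^m$, possibly at random. It then sees the grades of the $k\le m$ documents with the highest scores, with ties broken by any fixed rule. Its regret is
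$$\mathbb E\sum_{t=1}^T\phi(\tilde s_t,R_t)-\min_{\|w\|_2\le U}\sum_{t=1}^T\phi(X_tw,R_t).$$
We write $\mathcal R^*$ for the infimum over learners of the worst-case regret.

**Relation between feedback and degree:** Suppose $h$ is affine in each of its $r$ arguments and $I_1,\dots,I_r$ are independent uniform documents. Then $\mathbb E\,h(u_{I_1},\dots,u_{I_r})=h(\bar u,\dots,\bar u)$. So each term of (1) has an unbiased estimator, and the following lemma controls its size. All proofs are in Section 7.

**Lemma 1.** *For $0\le j\le r$ there is an explicit multi-affine function $h_{j,r}$ on $[-1,1]^r$ with $h_{j,r}(u,\dots,u)=\mathsf T_j(u)$ and $|h_{j,r}|\le(2r+1)\sqrt{\Lambda_{j,r}}$.*

**Illustrative example:** Take $\mathsf T_2(u)=2u^2-1$. Two grades give $h_{2,2}=2u_1u_2-1$, whose absolute value reaches 3. Three grades give $h_{2,3}=\frac23(u_1u_2+u_1u_3+u_2u_3)-1$, whose absolute value is at most $5/3$. A judgment can therefore be spent on raising the degree or on reducing the noise.

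The algorithm keeps the first $J\le k$ terms of (1). Put $A=\lceil1/(1-\rho)\rceil$ and, for $0\le j<J$,
$$r_j=\min\{k-1,Aj\},\qquad b_j=a_j(2r_j+1)\sqrt{\Lambda_{j,r_j}},\qquad B=\sum_{j<J}b_j,\qquad \bar r=\sum_{j<J}\frac{b_j}B(r_j+1).$$
Both $B$ and $\bar r$ are at least 1.

> **Algorithm 1: ListNet with top-$k$ feedback**
>
> Parameters: $J\in\{1,\dots,k\}$, $\gamma\in(0,1]$, $\eta>0$. Set $w_1=0$, $M_0=\eta^{-1}\mathrm{Id}$ and $\mu=e^{-2U}/2$.
>
> For $t=1,\dots,T$:
>
> 1. Receive $X_t$. Compute $s=X_tw_t$, the centered rows $\bar x_i$, and their covariance $\Sigma_t$.
> 2. With probability $1-\gamma$, play $\tilde s_t=s$ and set $g=0$.
> 3. Otherwise draw $j$ with probability $b_j/B$, and draw documents $I_0,\dots,I_{r_j}$ independently and uniformly. Play $s$ with the scores of these documents changed to $U+1$. Read their grades and set
> $$g=\frac{B\,a_j}{\gamma\,b_j\sqrt\kappa}\;y_{I_0}\,h_{j,r_j}(u_{I_1},\dots,u_{I_{r_j}})\;\bar x_{I_0}.$$
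> 4. Set $\tilde z_t=\sum_iP_i(s)\bar x_i-g$ and $M_t=M_{t-1}+\mu\Sigma_t$.
> 5. Let $w_{t+1}$ be the projection of $w_t-M_t^{-1}\tilde z_t$ onto $\{\|w\|_2\le U\}$ in the norm $\|\cdot\|_{M_t}$.

Step 3 raises at most $k$ scores, and all other scores are at most $U$. The grades it reads are therefore revealed.

## 4 Estimators of the ListNet Gradient

Let $\mathbb E_t$ denote expectation given the earlier rounds, and let $\nabla_t$ be the gradient of $w\mapsto\phi(X_tw,R_t)$ at $w_t$.

**Lemma 2.** *In every round, and for every $v\in\mathbb R^d$:*

*(a) $|\langle\mathbb E_t\tilde z_t-\nabla_t,v\rangle|\le C\rho^J\|v\|_{\Sigma_t}$;*

*(b) $\mathbb E_t\langle\tilde z_t,v\rangle^2\le C(B^2/\gamma)\|v\|_{\Sigma_t}^2$;*

*(c) $\mathbb E_t\,\phi(\tilde s_t,R_t)\le\phi(X_tw_t,R_t)+C\gamma\bar r/m$.*

The loss is strongly convex in the seminorm that appears in (a). For this reason the regret will contain the square of the bias. The noise in (b) and the exploration cost in (c) combine into the quantity $W_J=B^2\bar r$.

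**Lemma 3.** *We have $W_J\le CJ^5V_J$. If $n\le2$, or if $k\ge AJ$, then $W_J\le C$.*

### 4.1 Computational Complexity of Algorithm 1

Once the coefficients in Lemma 1 are tabulated, ranking the list and forming $\tilde z_t$ take $O(md+m\log m+k^2)$ operations. Step 5 is a convex quadratic problem in $d$ variables. For the dimension-free bounds below one may keep $M_t=M_0$, and the update then costs $O(d)$.

### 4.2 Regret Bounds

**Theorem 4.1.** *Let $1\le J\le k\le m$ and $d'=d\log(eT)$. For suitable $\gamma$ and $\eta$, the regret of Algorithm 1 is at most*
$$C\big(\rho^{2J}T+G_{d'}(W_J)\big).$$
*In particular:*

*(a) If $n\le2$, the choice $J=k$ gives regret at most $C\big(\sqrt T+(T^2/m)^{1/3}+\rho^{2k}T\big)$.*

*(b) For any $n$, if $J=\lceil\log(eT)/(2\lambda)\rceil$ and $k\ge AJ$, the regret is at most*
$$C\min\big\{\sqrt T+(T^2/m)^{1/3},\ d'+\sqrt{d'T/m}\big\}.$$

**Discussion:** The depth in (b) does not depend on $m$. For $m\ge\sqrt T$ the bound is $O(\sqrt T)$, the rate of gradient descent with full feedback. For $m\ge T$ it is also $O(d\log T)$.

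Long lists help because raising one score costs only $O(1/m)$ in ListNet loss. Users would notice such a change more than the surrogate does, so one may prefer to explore rarely. For $n\le2$, taking $\gamma=T^{-1/3}$ in the proof disturbs $T^{2/3}$ rankings in expectation and gives regret $O(T^{2/3}+\rho^{2k}T)$.

## 5 Impossibility of Smaller Regret

The lower bound assumes $U\ge n$, so that linear scores can span the range of the grades. Each term of (1) gives its own obstruction.

**Theorem 5.1.** *Let $U\ge n$, $d\ge2$ and $m\ge10k$. For every $0\le j\le k+1$,*
$$\mathcal R^*\ \ge\ \frac{c\,e^{-Cjk/m}}{(j+1)^2}\,\min\big\{\rho^{2j}T,\ G_d(v_j)\big\}.$$

At $j=k+1$ this is a linear lower bound at every fixed depth. At $j=0$ it reads $\mathcal R^*\ge c\,G_d(1)$. The bound holds for arbitrary score vectors, on i.i.d. data for which a linear scorer is Bayes optimal.

*Proof (sketch).* Each query has a hidden rate of relevant documents, drawn from the arcsine law. One of two groups of documents has a slight advantage, and the identity of that group is correlated with the $j$th Chebyshev polynomial of the rate. By (1), the correlation shifts the optimal scores by about $\rho^j/(j+1)$. However, $k$ grades carry information only $O(1/\Lambda_{j,k})$ about its sign. We add $k$ or $k+1$ documents that are always relevant, so that any informative ranking costs $\Omega(1/m)$. Assouad's method, applied to many query types, completes the argument. The full proof is in Section 7.

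## 6 Minimax Regret and the Required Depth

Define the *effective depth*
$$J^*=\max\big\{J\in\{0,\dots,k\}:\ G_d(V_J)\le\rho^{2J}T\big\}.$$
It exists because $G_d(1)\le T$. Since $G_d(V_J)\ge1$, it is at most $\log T/(2\lambda)$. The two sides of the next bound therefore differ by a power of $\log(eT)$.

**Theorem 6.1.** *Let $U\ge n$, $d\ge2$ and $m\ge10k^2$. Then*
$$\frac{c}{(J^*+1)^2}\,\rho^{2J^*}T\ \le\ \mathcal R^*\ \le\ C\,(J^*+1)^5\log(eT)\,\rho^{2J^*}T .$$
*If also $n\le2$ and $d\ge T$, then*
$$c\Big(\sqrt T+(T^2/m)^{1/3}+\frac{\rho^{2k}T}{k^2}\Big)\le\mathcal R^*\le C\Big(\sqrt T+(T^2/m)^{1/3}+\rho^{2k}T\Big).$$

At logarithmic depth the exponent of $T$ can be written down exactly. For $\alpha\in[0,1]$ let
$$H(\alpha)=(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha).$$

**Corollary 6.2.** *Fix $U\ge n$ and $\nu>0$. Let $T\to\infty$ with $k=\lceil\nu\log T\rceil$ and $m,d\ge T$. Then*
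$$\mathcal R^*=T^{\,1-2\lambda\nu\alpha(\nu)+o(1)},\qquad \alpha(\nu)=\max\big\{\alpha\in[0,1]:\ 2\lambda\alpha+\max\{2\lambda\alpha,H(\alpha)\}\le1/\nu\big\}.$$
*The exponent equals $1/2$ if and only if $\nu\ge\nu_n$, where*
$$\nu_n=\frac1{4\lambda\alpha_n},\qquad\alpha_n=\max\{\alpha\in[0,1]:H(\alpha)\le2\lambda\alpha\}.$$
*Moreover, $\alpha_n=1$ if and only if $e^n\le9$.*

**Numerical values:** The number $\alpha_n$ is the share of the judgments that can be turned into degree at the critical depth.

| Grades $n+1$ | $\rho$ | $\alpha_n$ | $\nu_n$ |
|---|---|---|---|
| 2 | 0.245 | 1 | 0.178 |
| 3 | 0.462 | 1 | 0.324 |
| 4 | 0.635 | 0.79 | 0.70 |
| 5 | 0.762 | 0.52 | 1.77 |

**Observations:** With two or three grades the exponent is $\max\{1/2,\,1-2\lambda\nu\}$. With four or more, it follows the line $1-2\lambda\nu$ only until $\nu=1/(2\lambda+2\log2)$. It then bends and reaches $1/2$ strictly later than the line does.

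Our constants grow rapidly with $n$ and $U$, and we have not determined the logarithmic factors in Theorem 6.1. For $m<10k^2$ the upper bound still holds, but we do not claim that it is tight. Short lists do behave differently. With binary grades, $P_i(R)-P_{i'}(R)$ equals $R_i-R_{i'}$ times a function of the other $m-2$ grades. The gradient then decomposes over $m-1$ grades at a time, so it has an unbiased estimator at depth $m-1$.

## 7 Supplementary

**Proof of Lemma 1.** Define numbers $K_l$ by
$$(p+q)^{r+j}(p-q)^{r-j}=\sum_{l=0}^{2r}K_l\,p^{2r-l}q^l.$$
They are values of Krawtchouk polynomials. The orthogonality and reciprocity relations (MacWilliams and Sloane, 1977, Ch. 5) give
$$\sum_{l=0}^{2r}K_l^2\Big/\binom{2r}l=4^r\Big/\binom{2r}{r-j}\le(2r+1)\Lambda_{j,r}.\tag{3}$$
The inequality uses $4^r\le(2r+1)\binom{2r}r$.

At $p=\cos(\omega/2)$ and $q=\mathrm i\sin(\omega/2)$ the product equals $e^{\mathrm ij\omega}$. Taking real parts, with $u=\cos\omega$ and $\theta=(1-u)/2$, we get
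$$\mathsf T_j(u)=\sum_{l=0}^r(-1)^lK_{2l}\,\theta^l(1-\theta)^{r-l}.$$
Let $L$ be a sum of independent Bernoulli variables with means $(1-u_1)/2,\dots,(1-u_r)/2$, and set
$$h_{j,r}(u_1,\dots,u_r)=\mathbb E\Big[(-1)^LK_{2L}\Big/\binom rL\Big].$$
This function is multi-affine and equals $\mathsf T_j$ on the diagonal. It can be evaluated in $O(r^2)$ operations by computing the law of $L$.

Vandermonde's identity and log-concavity of the binomial coefficients give $\binom{2r}{2l}\le(r+1)\binom rl^2$. With (3), this yields $K_{2l}^2/\binom rl^2\le(r+1)(2r+1)\Lambda_{j,r}$, which proves the bound. ∎

**Proof of Lemma 2.** We drop the index $t$. If a probability vector satisfies $q_i\le Q/m$ for all $i$, Jensen's inequality gives
$$\Big(\sum_iq_i\langle\bar x_i,v\rangle\Big)^2\le Q\,\|v\|_\Sigma^2.\tag{4}$$
This applies to $P(R)$ with $Q=\kappa$, and to $P(s)$ with $Q=e^{2U}$.

(a) We have $\mathbb E[y_{I_0}\bar x_{I_0}]=\bar y\sum_iP_i(R)\bar x_i$. By independence, Lemma 1 and (1),
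$$\mathbb Eg=\frac{\bar y}{\sqrt\kappa}\sum_{j<J}a_j\mathsf T_j(\bar u)\sum_iP_i(R)\bar x_i=(1-\chi)\sum_iP_i(R)\bar x_i,$$
where $\chi=\bar y\,\kappa^{-1/2}\sum_{j\ge J}a_j\mathsf T_j(\bar u)$. Thus $\mathbb E\tilde z-\nabla=\chi\sum_iP_i(R)\bar x_i$, with $|\chi|\le2\sqrt\kappa\,\rho^J/(1-\rho)$. Now apply (4).

(b) By Lemma 1, the scalar multiplying $\bar x_{I_0}$ in $g$ has absolute value at most $\sqrt\kappa B/\gamma$. Step 3 runs with probability $\gamma$, and $I_0$ is uniform. Hence $\mathbb E\langle g,v\rangle^2\le(\kappa B^2/\gamma)\|v\|_\Sigma^2$. Together with (4),
$$\mathbb E\langle\tilde z,v\rangle^2\le\big(2e^{2U}+2\kappa B^2/\gamma\big)\|v\|_\Sigma^2 .$$
Since $B^2/\gamma\ge1$, the claim follows.

(c) Scores are only raised, so the linear part of $\phi$ does not increase. If at most $r_j+1$ scores are raised, the logarithmic part increases by at most
$$\log\Big(1+\frac{(r_j+1)e^{U+1}}{me^{-U}}\Big)\le\frac{(r_j+1)e^{2U+1}}m.$$
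Take the expectation over the decision to explore and over $j$. ∎

**Proof of Lemma 3.** Since $r_j\le Aj$, we have $b_j\le C(j+1)(\rho^{2j}\Lambda_{j,r_j})^{1/2}$. We bound $\rho^{2j}\Lambda_{j,r_j}$ in three ways.

1. If $r_j=Aj$, each factor of $\Lambda_{j,r_j}$ is at most $A/(A-1)\le1/\rho$. So $\rho^{2j}\Lambda_{j,r_j}\le\rho^j$.
2. If $r_j=k-1$, we use $\Lambda_{j+1,k}/\Lambda_{j,k-1}=(k+j+1)(k+j)/k^2\ge1$. So $\rho^{2j}\Lambda_{j,r_j}\le\rho^{-2}v_{j+1}$.
3. In all cases $\Lambda_{j,r_j}\le\Lambda_{j,j}=\binom{2j}j\le4^j$. So $\rho^{2j}\Lambda_{j,r_j}\le(2\rho)^{2j}$.

The first two bounds give $B\le CJ^2\sqrt{V_J}$. Since $\bar r\le AJ$, we get $W_J\le CJ^5V_J$.

If $k\ge AJ$, the first bound applies to every $j<J$. If $n\le2$, the third applies with $2\rho\le2\tanh(1/2)<1$. In either case $b_j/(j+1)$ is bounded by a geometrically decaying sequence, so $W_J=B\sum_jb_j(r_j+1)\le C$. ∎

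**Proof of Theorem 4.1.** Let $f_t(w)=\phi(X_tw,R_t)$. Let $w^*$ minimize $\sum_tf_t$ over the ball, and put $\delta_t=w_t-w^*$.

At any $w$ in the ball, $P_i(X_tw)\ge e^{-2U}/m$. Therefore
$$v^\top\nabla^2f_t(w)\,v=\min_{z\in\mathbb R}\sum_iP_i(X_tw)\big(\langle x_i,v\rangle-z\big)^2\ge2\mu\|v\|_{\Sigma_t}^2 .$$
Taylor's formula and Lemma 2(a) now give
$$f_t(w_t)-f_t(w^*)\le\langle\nabla_t,\delta_t\rangle-\mu\|\delta_t\|_{\Sigma_t}^2\le\langle\mathbb E_t\tilde z_t,\delta_t\rangle-\frac\mu2\|\delta_t\|_{\Sigma_t}^2+C\rho^{2J}.\tag{5}$$
The last step uses $ab\le\mu b^2/2+a^2/(2\mu)$.

The projection in step 5 does not increase the $M_t$-distance to $w^*$. Hence
$$2\langle\tilde z_t,\delta_t\rangle\le\|\delta_t\|_{M_t}^2-\|\delta_{t+1}\|_{M_t}^2+\tilde z_t^\top M_t^{-1}\tilde z_t .$$
Since $\|\delta_t\|_{M_t}^2=\|\delta_t\|_{M_{t-1}}^2+\mu\|\delta_t\|_{\Sigma_t}^2$, summing over $t$ gives
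$$\sum_t\Big(\langle\tilde z_t,\delta_t\rangle-\frac\mu2\|\delta_t\|_{\Sigma_t}^2\Big)\le\frac{U^2}{2\eta}+\frac12\sum_t\tilde z_t^\top M_t^{-1}\tilde z_t.\tag{6}$$

The matrices $M_t$ are deterministic, so Lemma 2(b) gives $\mathbb E\,\tilde z_t^\top M_t^{-1}\tilde z_t\le C(B^2/\gamma)\operatorname{tr}(M_t^{-1}\Sigma_t)$. Each trace is at most $\eta$. By concavity of $\log\det$, we also have
$$\mu\sum_t\operatorname{tr}(M_t^{-1}\Sigma_t)\le\log\frac{\det M_T}{\det M_0}\le d\log(1+\eta T).$$
Combining these bounds with (5), (6) and Lemma 2(c), the regret is at most
$$C\Big(\rho^{2J}T+\frac{\gamma\bar rT}m+\frac1\eta+\frac{B^2}\gamma\min\{\eta T,\ d\log(1+\eta T)\}\Big).\tag{7}$$
If one keeps $M_t=M_0$, the same argument gives (7) with $\eta T$ in place of the minimum.

There are two ways to tune the last three terms of (7).

- Take $\eta=\sqrt{\gamma/(B^2T)}$ and $\gamma=\min\{1,(Bm/(\bar r\sqrt T))^{2/3}\}$. The terms sum to at most $3\max\{\sqrt{W_JT},(W_JT^2/m)^{1/3}\}$.
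- Take $\eta=1$ and $\gamma=\min\{1,\sqrt{B^2d'm/(\bar rT)}\}$. The terms sum to at most $3\max\{W_Jd',\sqrt{W_Jd'T/m}\}$.

The better choice gives the main bound. Parts (a) and (b) follow from Lemma 3 and (2). In (b) we also use $\rho^{2J}T\le1$. ∎

The lower bound needs one more lemma. It is the known eigenvalue computation for the beta-binomial chain (see Diaconis et al., 2008), and we include its proof.

**Lemma 4.** *Let $\omega$ be uniform on $[0,\pi]$ and let $\theta=(1-\cos\omega)/2$. Given $\theta$, draw $k$ independent Bernoulli$(\theta)$ bits. Let $\psi$ be the conditional expectation of $\cos j\omega$ given the bits. Then $\mathbb E\psi^2\le1/\Lambda_{j,k}$ for $0\le j\le k+1$.*

*Proof.* The law of $\theta$ is Beta$(\frac12,\frac12)$. If the bits sum to $S$, then
$$\mathbb E[\theta^i\mid\text{bits}]=\prod_{l=0}^{i-1}\frac{S+\frac12+l}{k+1+l}.$$
Consider the operator $\mathcal MF=\mathbb E\big[\mathbb E[F(\theta)\mid\text{bits}]\,\big|\,\theta\big]$. By the factorial moments of the binomial law, $\mathcal M$ maps $\theta^i$ to a polynomial of degree at most $i$. For $i\le k+1$, the coefficient of $\theta^i$ in that polynomial is
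$$\frac{k(k-1)\cdots(k-i+1)}{(k+1)\cdots(k+i)}=\frac1{\Lambda_{i,k}}.$$
Take $F=\mathsf T_j(1-2\theta)=\cos j\omega$. Then $\mathcal MF-F/\Lambda_{j,k}$ has degree less than $j$, so it is orthogonal to $F$. Hence
$$\mathbb E\psi^2=\mathbb E[F\cdot\mathcal MF]=\mathbb E[F^2]/\Lambda_{j,k}\le1/\Lambda_{j,k}.\qquad∎$$

**Proof of Theorem 5.1.** Fix $j$ and put $\beta=1/(j+2)$. Choose $k'\in\{k,k+1\}$ so that $m-k'$ is even. Call $k'$ of the documents *anchors*. Split the others into groups $+$ and $-$, each of size $(m-k')/2\ge m/4$.

**Distribution of the grades:** Let $\tau\in\{\pm1\}$ and $0<\delta\le1/2$. Draw $(\omega,\xi)\in[0,\pi]\times\{\pm1\}$ with density
$$1+\tau\delta\,\xi\cos j\omega$$
relative to the uniform law, and set $\theta=(1-\cos\omega)/2$.

Given $(\omega,\xi)$, each non-anchor independently receives a bit $Z_i$. With probability $\beta$, the bit is the indicator that its group is $\xi$. Otherwise it is a fresh Bernoulli$(\theta)$ variable. The document's grade is $nZ_i$. Every anchor has grade $n$.

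Let $p_0,p_+,p_-$ be the values of $\mathbb EP_i(R)$ on the anchors and on the two groups. They lie in $[1/(\kappa m),\kappa/m]$ and satisfy $p_\pm\le p_0\le\kappa p_\pm$. By symmetry, changing $\tau$ to $-\tau$ fixes $p_0$ and exchanges $p_+$ with $p_-$.

The marginal law of $\omega$ is uniform, so $\Pr(Z_i=0)\ge(1-\beta)/2\ge1/4$. It follows that
$$p_0-p_\pm\ge\frac{\kappa-1}{4\kappa m}.\tag{8}$$

**Size of the signal:** Take $i$ in group $+$ and $i'$ in group $-$. Let $S$ be the sum of the other $m-k'-2$ bits, and let $\Gamma=m/(\kappa-1)+k'+1$. Then
$$P_i(R)-P_{i'}(R)=\frac{Z_i-Z_{i'}}{\Gamma+S}.$$
Indeed, both sides vanish when $Z_i=Z_{i'}$, and otherwise $\sum_ly_l=(\kappa-1)(\Gamma+S)$.

Given $(\omega,\xi)$, the numerator has mean $\beta\xi$ and is independent of $S$. The conditional law of $S$ does not depend on $\xi$. With $f(\theta)=\mathbb E[1/(\Gamma+S)\mid\theta]$, we obtain
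$$p_+-p_-=\frac{\tau\delta\varepsilon}m,\qquad\varepsilon=\frac{m\beta}\pi\int_0^\pi f(\theta)\cos j\omega\,d\omega.\tag{9}$$
Since $f\le1/\Gamma$, we have $\varepsilon\le\kappa$. To bound $\varepsilon$ from below, we compare $mf$ with
$$f_\infty(\theta)=\Big(\frac1{\kappa-1}+\theta\Big)^{-1}.$$

The function $f$ is multi-affine in the means of the bits, and each mean has derivative $1-\beta$ in $\theta$. Differentiating in one mean removes that bit from $S$ and takes a forward difference. The $j$th forward difference of $s\mapsto1/(\Gamma+s)$ is $(-1)^jj!/\prod_{l=0}^j(\Gamma+s+l)$. Therefore
$$(-1)^jf^{(j)}(\theta)=(1-\beta)^j\,j!\sum\mathbb E\Big[\prod_{l=0}^j\frac1{\Gamma+S'+l}\,\Big|\,\theta,\ \xi=1\Big].$$
The sum runs over ordered $j$-tuples of distinct bits of $S$, and $S'$ omits the bits of the tuple.

Put $\zeta=5k/m\le1/2$. Since $j\le k+1$ and $2k+3\le5k$, there are at least $(m(1-\zeta))^j$ tuples, and $\Gamma+j\le m(\frac1{\kappa-1}+\zeta)$. The conditional mean of $S'$ is at most $m(\theta+\beta)$. Bound the product below by $(\Gamma+j+S')^{-j-1}$ and apply Jensen's inequality. This gives
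$$(-1)^jmf^{(j)}(\theta)\ \ge\ \frac{(1-\beta)^j(1-\zeta)^j}{(1+\kappa(\zeta+\beta))^{j+1}}\;j!\,f_\infty(\theta)^{j+1}\ \ge\ c\,e^{-Cjk/m}\,(-1)^jf_\infty^{(j)}(\theta).\tag{10}$$
The last step uses $(j+1)\beta\le1$ and $\beta,\zeta\le1/2$.

For smooth $F$ on $[-1,1]$, Rodrigues' formula and integration by parts give Jacobi's identity
$$\int_0^\pi F(\cos\omega)\cos j\omega\,d\omega=\frac1{(2j-1)!!}\int_0^\pi F^{(j)}(\cos\omega)\sin^{2j}\omega\,d\omega .$$
Since $\theta=(1-\cos\omega)/2$, the comparison (10) passes to the $j$th cosine coefficients of $mf$ and $f_\infty$. By (1) with $\bar u=\cos\omega$,
$$\frac1\pi\int_0^\pi f_\infty(\theta)\cos j\omega\,d\omega=\frac{\kappa-1}{\sqrt\kappa}\,\rho^j .$$
We conclude that
$$\varepsilon\ge\frac{c\,e^{-Cjk/m}}{j+1}\,\rho^j.\tag{11}$$

**Choice of parameters:** The number $\varepsilon$ does not depend on $\delta$. Set
$$V=\varepsilon^2\Lambda_{j,k},\qquad\Delta^2=\frac{\min\{\varepsilon^2,\,G_d(V)/T\}}{32\kappa^4},\qquad\delta=\frac\Delta\varepsilon,\qquad D=\min\Big\{d-1,\Big\lfloor\frac1{\kappa^2\Delta^2}\Big\rfloor\Big\}.$$
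Then $\delta\le1/2$ and $\kappa\Delta\le1$. Hence $D\ge1$ and $D\ge\min\{d,\Delta^{-2}\}/(2\kappa^2)$.

Let $N(x)=T\min\{1,mx\}$, and suppose first that $V<\infty$. By the definition of $G_d$, the number $x=G_d(V)/T$ satisfies $xN(x)\le Vd$ and $x^2N(x)\le V$. Since $N$ is nondecreasing and $\Delta^2\le x/(32\kappa^4)$,
$$\Delta^2N(\Delta^2)\le\frac{V\min\{d,\Delta^{-2}\}}{32\kappa^4}\le\frac{VD}{16}.\tag{12}$$
When $V=\infty$, (12) holds trivially.

**Explicit adversary strategy:** Let $e_0,\dots,e_D$ be orthonormal vectors in $\mathbb R^d$. Draw $\boldsymbol\tau\in\{\pm1\}^D$ uniformly, once. In each round, independently draw a uniform query type $\ell_t\in\{1,\dots,D\}$. Give the anchors the feature vector $e_0$, and give group $\pm$ the vector $(-e_0\pm e_{\ell_t})/\sqrt2$. Draw fresh grades as above, with sign $\tau_{\ell_t}$. The whole sequence can be drawn before the game begins.

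Define $w=\sum_{\ell=0}^Dw^{(\ell)}e_\ell$ by
$$w^{(0)}=\frac{\log(p_0/\sqrt{p_+p_-})}{1+1/\sqrt2},\qquad w^{(\ell)}=\frac{\tau_\ell\,|\log(p_+/p_-)|}{\sqrt2}\quad(\ell\ge1).$$
We have $(w^{(0)})^2\le n^2/2$. By (9), $\sum_{\ell\ge1}(w^{(\ell)})^2\le D\kappa^2\Delta^2/2\le1/2$. So $\|w\|_2\le n\le U$.

By construction, $P(X_tw)$ equals $p^t=\mathbb E[P(R_t)\mid\ell_t,\boldsymbol\tau]$. Fix a learner and let $q^t=P(\tilde s_t)$. Given $\ell_t$ and $\boldsymbol\tau$, the vector $R_t$ is independent of $\tilde s_t$. The learner's worst-case regret is therefore at least
$$\mathcal E=\sum_t\mathbb E\,\mathrm{KL}(p^t\|q^t).$$

**Two sources of regret:** We use the inequality $\mathrm{KL}(p\|q)\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Suppose that $p^t_i>p^t_{i'}$ but $q^t_i\le q^t_{i'}$. The terms $i$ and $i'$ then contribute at least
$$\tfrac12\Big(\sqrt{p^t_i}-\sqrt{p^t_{i'}}\Big)^2\ge\frac{m\,(p^t_i-p^t_{i'})^2}{8\kappa}.\tag{13}$$

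Call a round *informative* if a non-anchor is in the top $k$. In such a round some anchor is outside the top $k$, because there are at least $k$ anchors. Let $\bar N$ be the expected number of informative rounds. By (8) and (13),
$$\mathcal E\ge c_1\bar N/m,\tag{14}$$
where $c_1>0$ depends only on $n$.

Next, fix a perfect matching between the two groups. Put $\hat\tau_t=+1$ if the $+$ document has the strictly larger score in at least half of the pairs, and $\hat\tau_t=-1$ otherwise. If $\hat\tau_t\ne\tau_{\ell_t}$, then (13) applies to at least $m/8$ disjoint pairs, each with gap $\Delta/m$. Hence
$$\mathcal E\ge\frac{\Delta^2}{64\kappa}\sum_t\Pr(\hat\tau_t\ne\tau_{\ell_t}).\tag{15}$$

**Information in the feedback:** Fix the query type and the learner's top $k$ documents. Their grades can be simulated from $\xi$, from $k$ Bernoulli$(\theta)$ bits, and from independent coins, without knowing the sign $\tau$. Relative to the case $\delta=0$, the pair consisting of $\xi$ and the bits has density $1+\tau\delta\xi\psi\ge1/2$.

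By data processing, the bound $\mathrm{KL}\le\chi^2$, and Lemma 4, the KL divergence between the feedback laws under the two signs is at most
$$8\delta^2\,\mathbb E\psi^2\le8\Delta^2/V.$$
It is zero if the round is not informative.

Let $\mathbb P_{\boldsymbol\tau}$ be the law of the transcript of queries, scores and feedback. Let $\boldsymbol\tau^\ell$ be $\boldsymbol\tau$ with coordinate $\ell$ reversed. In the chain rule for $\mathrm{KL}(\mathbb P_{\boldsymbol\tau}\|\mathbb P_{\boldsymbol\tau^\ell})$, only informative rounds of type $\ell$ contribute. Averaging over uniform $\boldsymbol\tau$ and $\ell$, and using the inequalities of Pinsker and Jensen, we get
$$\overline{\mathrm{TV}}:=\mathbb E_{\boldsymbol\tau,\ell}\,\mathrm{TV}(\mathbb P_{\boldsymbol\tau},\mathbb P_{\boldsymbol\tau^\ell})\le\sqrt{\frac{4\Delta^2\bar N}{VD}}.\tag{16}$$
The type $\ell_t$ is uniform and independent of $\boldsymbol\tau$ and of the past. Conditioning on $\ell_t=\ell$ and pairing $\boldsymbol\tau$ with $\boldsymbol\tau^\ell$ therefore gives
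$$\Pr(\hat\tau_t\ne\tau_{\ell_t})\ge(1-\overline{\mathrm{TV}})/2.\tag{17}$$

**Conclusion:** Suppose that $\mathcal E<c_1T\Delta^2$. Then (14) and $\bar N\le T$ give $\bar N\le N(\Delta^2)$. By (12) and (16), $\overline{\mathrm{TV}}\le1/2$. By (15) and (17), $\mathcal E\ge T\Delta^2/(256\kappa)$. So in every case
$$\mathcal E\ge cT\Delta^2\ge c\min\{\varepsilon^2T,\ G_d(\varepsilon^2\Lambda_{j,k})\}.$$
Substituting (11) and using (2) proves the theorem. ∎

**Proof of Theorem 6.1.** We begin with the upper bound. If $J^*=0$, play the zero score vector. The gradient has norm at most 2, so the regret is at most $2UT$. If $J^*\ge1$, apply Theorem 4.1 with $J=J^*$. By Lemma 3 and (2),
$$G_{d'}(W_{J^*})\le C(J^*)^5\log(eT)\,G_d(V_{J^*})\le C(J^*)^5\log(eT)\,\rho^{2J^*}T.$$

For the lower bound, note that $m\ge10k^2$ makes the exponential factor in Theorem 5.1 at least a constant. If $J^*=k$, take $j=k+1$. If $J^*<k$, take $j\le J^*+1$ with $v_j=V_{J^*+1}$. By the maximality of $J^*$, both $\rho^{2j}T$ and $G_d(v_j)$ are then at least $\rho^{2J^*+2}T$.

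For the last statement, the upper bound is Theorem 4.1(a). When $d\ge T$, we have $G_d(1)=\max\{\sqrt T,(T^2/m)^{1/3}\}$. The lower bound follows by averaging the cases $j=0$ and $j=k+1$ of Theorem 5.1. ∎

**Proof of Corollary 6.2.** For $m,d\ge T$ and $V\ge1$, we have $G_d(V)=\sqrt{VT}$. Since $V_J=\max\{1,v_J\}$, the effective depth is the largest $J\le k$ with
$$2\lambda J+\max\{2\lambda J,\ \log\Lambda_{J,k}\}\le\log T.$$
Stirling's formula gives $\log\Lambda_{J,k}=kH(J/k)+O(\log(k+1))$, uniformly in $J$. The function $2\lambda\alpha+\max\{2\lambda\alpha,H(\alpha)\}$ is continuous and strictly increasing, so $J^*/k\to\alpha(\nu)$. For large $T$ we have $m\ge10k^2$, and Theorem 6.1 gives the stated exponent.

The exponent is $1/2$ exactly when $\alpha(\nu)=1/(4\lambda\nu)$. This happens exactly when $\alpha=1/(4\lambda\nu)$ satisfies $\alpha\le1$ and $H(\alpha)\le2\lambda\alpha$. Since $H$ is convex with $H(0)=H'(0)=0$, these two conditions define an interval $[0,\alpha_n]$ with $\alpha_n>0$. They are thus equivalent to $\nu\ge\nu_n$.

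Finally, $H(1)=2\log2$. So $\alpha_n=1$ if and only if $\rho\le1/2$, that is, $\kappa\le9$. ∎
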